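# Comparing Selection on Observables and Unobservables without Functional Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensitivity analyses that compare selection on observables and unobservables symmetrically have relied on linear or parametric selection equations. We remove this restriction for a binary treatment and a bounded outcome, assuming unconfoundedness given the observed and omitted covariates. Our sensitivity parameter is the ratio of the two groups' root mean square effects on the probability of treatment. In linear models it equals the parameter of Diegert, Masten, and Poirier (2026a). We derive the sharp identified set for average treatment effects, allowing arbitrary interactions and arbitrarily endogenous controls. Suppose in addition that selection is monotone in an index of the controls, that their endogeneity is positive, and that the outcome avoids its logical bounds. Then equal selection improves on the no-assumption bounds if and only if $R^2+2\,\mathrm{AUC}-1<1$, where both statistics describe the observed propensity score. We also find the threshold at which a ratio defined on a logit or probit index becomes vacuous, under support and moment conditions. Finally, the linear bounds extend to the partially linear coefficient once the sensitivity parameter is multiplied by $\sqrt2$, and no smaller factor works.

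## 1 Introduction

Since Altonji, Elder, and Taber (2005), empirical researchers have judged omitted variables by asking how strong they would have to be relative to the observed controls. Diegert, Masten, and Poirier (2026a), henceforth DMP, showed how to make this comparison when the controls are endogenous, that is, dependent on the omitted variables. Their answer concerns a regression coefficient and rests on a linear selection equation.

The question that started this literature was about the effect of a binary treatment, attending a Catholic school. For such treatments there is little reason to expect linear selection or constant effects. Nonparametric sensitivity analyses need neither. But, as DMP point out, those analyses lack a formal comparison between selection on observables and selection on unobservables.

This paper supplies that comparison. The approach has four features:

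1. The sensitivity parameter is a ratio of causal effects. It treats observed and omitted variables symmetrically, and it equals DMP's parameter when selection is linear.
2. It requires no functional form for selection, for outcomes, or for the dependence between the controls and the omitted variables.
3. For a binary treatment and a bounded outcome, the bounds on average treatment effects are sharp.
4. Under two sign restrictions, the conventional benchmark of equal selection can be informative. DMP's one-parameter bounds are always infinite at this benchmark.

#### Overview of the Results

Section 2 sets up the model and section 3 develops the sensitivity analysis. Our ratio depends on the selection function at counterfactual combinations of covariates, and so on an unknown function of a vector of unknown dimension. Theorem 1 eliminates both. It shows that our assumptions are equivalent to explicit moment inequalities for one latent scalar, the true probability of treatment. Theorem 2 turns these inequalities into sharp bounds.

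Theorem 3 treats equal selection. It assumes that the controls move everyone's treatment probability in the same direction, and that the omitted variables reinforce them. Equal selection then implies that the omitted variables add at most $2\,\mathrm{AUC}-1$ to the first stage $R^2$. For outcomes that avoid their logical bounds, this gives an exact condition for equal selection to be informative.

Section 4 considers two other models. The obvious way to adapt DMP to a binary treatment is to apply their ratio to a logit or probit index. Theorem 4 shows, under support and moment conditions, that this returns the no-assumption bounds above a threshold which never exceeds $1/\sqrt2$. With continuous controls that enter the index nonparametrically, the threshold is zero unless the propensity score is bounded away from zero and one. Theorem 5 covers nonbinary treatments. Section 5 compares the thresholds in an example. Proofs are in the appendices.

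#### Related Literature

The closest work is DMP, which follows Altonji, Elder, and Taber (2005) and Oster (2019). Diegert, Masten, and Poirier (2026b) show that asymmetric measures of selection can misplace the equal selection benchmark.

Nonparametric analyses include Rosenbaum (2002), Tan (2006), Masten and Poirier (2018), and Dorn and Guo (2023), who bound selection pointwise. Jin, Ren, and Zhou (2022) and Zhang and Zhao (2022) bound it on average. Their parameters measure unobserved selection on an absolute scale.

Chernozhukov et al. (2022) extend the bias bounds of Cinelli and Hazlett (2020) to nonparametric estimands. Wang et al. (2026) and Yen (2026) carry that approach to difference-in-differences and instrumental variables. Benchmarks in this line of work come from dropping observed covariates. McClean, Branson, and Kennedy (2024) likewise bound unmeasured confounding by a multiple of an observed quantity. In contrast, our denominator is the causal effect of the controls, which is itself unidentified when they are endogenous. We know of no earlier sharp nonparametric bounds for such a ratio.

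Several ingredients are borrowed. Measuring importance by redrawing a variable is familiar from Jansen (1999) and Breiman (2001), and Gao and Zhao (2024) give it a counterfactual reading. Our sign restrictions apply those of Manski and Pepper (2000) to the first stage. The step from Theorem 1 to Theorem 2 is a minimax argument, with a dual like that of unbalanced optimal transport (Chizat et al. 2018).

#### Notation Remarks

A prime marks an independent copy, and $\top$ marks a transpose. Let $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$. R-squareds are nonparametric: $R^2_{X\sim Z}=\operatorname{var}(\mathbb E[X\mid Z])/\operatorname{var}(X)$.

## 2 The Baseline Model

We observe a treatment $X\in\{0,1\}$, controls $W_1\in\mathbb R^{d_1}$, and an outcome $Y=Y(X)$. The potential outcomes lie in a closed set $\mathcal Y\subseteq[0,1]$ that contains 0 and 1. The omitted variables $W_2$ may have any finite dimension.

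Let $e(w)=\mathbb P(X=1\mid W_1=w)$, $e=e(W_1)$, and $p=\mathbb E X$. We maintain that the distribution of $(Y,X,W_1)$ is known, that $0<e<1$, and that $\operatorname{var}(e)>0$.

Let $t(w_1,w_2)\in[0,1]$ be the probability of treatment when the covariates are set to $(w_1,w_2)$. This *selection function* need only be measurable.

**Assumption A1** (Latent unconfoundedness). $\mathbb P(X=1\mid W_1,W_2,Y(0),Y(1))=t(W_1,W_2)$.

A *structure* is a selection function together with a distribution of $(Y(0),Y(1),X,W_1,W_2)$ that satisfies A1 and reproduces the observed distribution. Write
$$M=t(W_1,W_2)$$
for the latent propensity score. Then $\mathbb E[M\mid W_1]=e$ and $R^2_{X\sim W_1,W_2}=\operatorname{var}(M)/\{p(1-p)\}$.

If there is no selection on unobservables, then $M=e$, and $\mathrm{ATE}=\mathbb E[Y(1)-Y(0)]$ equals
$$\mathrm{ATE}_{\rm med}=\mathbb E\big[\mathbb E(Y\mid X=1,W_1)-\mathbb E(Y\mid X=0,W_1)\big].$$
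With no restriction on selection, the identified set is the interval $[\underline\Delta,\overline\Delta]$ of Manski (1990), where
$$\overline\Delta=\mathbb E[(2X-1)Y]+1-p,\qquad \underline\Delta=\overline\Delta-1 .$$
Call a set of assumptions *vacuous* if the identified set for the ATE has infimum $\underline\Delta$ and supremum $\overline\Delta$. Call it *informative* if that set lies in a closed subinterval of $(\underline\Delta,\overline\Delta)$.

## 3 Sensitivity Analysis

### 3.1 Measuring Selection

Let $(W_1',W_2')$ be the covariates of a second, independently drawn unit, and let $e'=e(W_1')$. Define
$$D_1=t(W_1',W_2)-t(W_1,W_2),\qquad D_2=t(W_1,W_2')-t(W_1,W_2).$$
Thus $D_1$ is the effect on a unit's treatment probability of receiving someone else's observables. Likewise, $D_2$ is the effect of receiving someone else's unobservables.

**Assumption A2.** $\mathbb E D_2^2\le\bar r^2\,\mathbb E D_1^2$ for a known $\bar r\ge0$.

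We call $\bar r=1$ *equal selection*. A2 is invariant to one-to-one recodings of $W_1$ or $W_2$. If $t=\pi_0+\pi_1^\top w_1+\pi_2^\top w_2$, then $\mathbb E D_j^2=2\operatorname{var}(\pi_j^\top W_j)$ under any dependence between $W_1$ and $W_2$. In that case A2 is exactly DMP's assumption $r_X\le\bar r$.

The effect of the controls can exceed their observed association with treatment, for example when the omitted variables offset them. A second, optional assumption limits this. Let
$$\Gamma=\mathbb E(e'-e)_+ .$$

**Assumption A3.** $\mathbb E(D_1)_+\le\bar c\,\Gamma$ and $\mathbb E(D_1)_-\le\bar c\,\Gamma$ for a known $\bar c\in[1,\infty]$.

In a threshold crossing model, $\mathbb E(D_1)_+$ is the share of units that reshuffling the controls would move into treatment. The number $\Gamma$ is the share predicted by the observed propensity score. Setting $\bar c=\infty$ drops A3. Section 3.4 gives primitive conditions for $\bar c=1$.

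The constant $\Gamma$ is a familiar statistic. Let AUC be the probability that a random treated unit has a higher propensity score than a random untreated unit, with ties counted as one half. Then
$$p(1-p)(2\,\mathrm{AUC}-1)=\mathbb E[e(1-e')\operatorname{sgn}(e-e')]=\Gamma. \tag{1}$$

### 3.2 Identification

The following identity removes $D_2$ from the problem.

**Lemma 1.** *Let $q(a,m,d)=2d(a-m)-(1-\bar r^2)d^2$. In any structure,*
$$\bar r^2\,\mathbb E D_1^2-\mathbb E D_2^2=\mathbb E\,q(e',M,D_1)-2\,\mathbb E(M-p)^2. \tag{2}$$

On the right side of (2), the second unit enters only through its observables, whose distribution is known. So A2 is a linear restriction on the distribution of unobserved types.

For $\lambda=(\lambda_0,\lambda_1,\lambda_2)\in\Lambda=[0,\infty)^3$, define
$$g_\lambda(a,m)=\max_{-m\le d\le 1-m}\big\{\lambda_0\,q(a,m,d)-\lambda_1d_+-\lambda_2d_-\big\},$$
$$\Psi_\lambda(w,m)=\mathbb E\big[g_\lambda(e,m)\mathbf 1\{W_1\ne w\}\big]-2\lambda_0(m-p)^2+(\lambda_1+\lambda_2)\bar c\,\Gamma .$$
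When $\bar c=\infty$, restrict $\Lambda$ to $\lambda_1=\lambda_2=0$ and omit the last term. The function $\Psi_\lambda$ is known from the data. Computing $g_\lambda$ only requires maximizing a quadratic over each of two intervals.

Say that a distribution $\nu$ of $(W_1,M,Y(0),Y(1))$ on $\mathbb R^{d_1}\times[0,1]\times\mathcal Y^2$ *fits the data* if treating each unit with probability $M$ yields the observed distribution of $(Y,X,W_1)$. Every structure generates such a $\nu$.

**Theorem 1.** *Let $\nu$ fit the data. Then $\nu$ is generated by a structure satisfying A2 and A3 if and only if*
$$\mathbb E_\nu\Psi_\lambda(W_1,M)\ge0\quad\text{for all }\lambda\in\Lambda. \tag{3}$$

When $\bar c=\infty$, condition (3) is a single moment inequality. The controls may be discrete, continuous, or mixed.

Now let $\theta=\mathbb E\,\tau_X(Y(0),Y(1))$, where $\tau_0$ and $\tau_1$ are continuous on $\mathcal Y^2$. The ATE has $\tau_x=y_1-y_0$. The average effect on the treated (ATT) has $\tau_x=x(y_1-y_0)/p$. When $\mathcal Y$ is finite, the share who benefit from treatment is also of this form. Put $\bar\tau(m,y_0,y_1)=m\tau_1(y_0,y_1)+(1-m)\tau_0(y_0,y_1)$.

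**Theorem 2.** *Under A1–A3, the identified set for $\theta$ is a nonempty closed interval. Its upper endpoint is*
$$\inf\ \mathbb E\big[X\phi_1(Y,W_1)+(1-X)\phi_0(Y,W_1)\big], \tag{4}$$
*where the infimum is over $\lambda\in\Lambda$ and bounded measurable $\phi_0,\phi_1$ such that*
$$m\phi_1(y_1,w)+(1-m)\phi_0(y_0,w)\ \ge\ \bar\tau(m,y_0,y_1)+\Psi_\lambda(w,m) \tag{5}$$
*for all $(w,m,y_0,y_1)$. Its lower endpoint is minus the upper endpoint for $-\theta$.*

This is a convex program. Given the three scalars in $\lambda$, it separates across values of $w$. Every feasible $(\lambda,\phi_0,\phi_1)$ gives a valid bound, so imperfect minimization is conservative.

The proof of Theorem 1 uses an omitted variable that reveals $W_1$, and it chooses $t$ freely off the support of $(W_1,W_2)$. The next result shows that the bounds do not rely on this. Say that a structure has *common support* if the distribution of $(W_1',W_2)$ is absolutely continuous with respect to that of $(W_1,W_2)$. A researcher who observed $W_2$ could then compute both sides of A2 without extrapolating.

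**Proposition 1.** *If $\bar r>0$, requiring common support leaves the closure of the identified set in Theorem 2 unchanged.*

### 3.3 Explicit Bounds

For $\bar r^2<1/2$, define $\omega=p(1-p)-\operatorname{var}(e)/(1-2\bar r^2)$.

**Corollary 1.** *Suppose A1 and A2 hold with $\bar r^2<1/2$. Then*
$$R^2_{X\sim W_1,W_2}\le\frac{R^2_{X\sim W_1}}{1-2\bar r^2} \tag{6}$$
*and*
$$\mathbb E[XY(0)]\le\inf_{\ell\ge0,\ h\ge1}\Big\{\mathbb E\Big[Xh(W_1)+(1-X)\big(\sqrt\ell-\sqrt{h(W_1)-Y}\big)_+^2\Big]-\ell\omega\Big\}, \tag{7}$$
*where $h$ ranges over bounded measurable functions. Suppose further that*
$$\bar c=\infty,\qquad W_1\text{ has no atoms},\qquad \bar r^2\le e\le1-\bar r^2. \tag{8}$$
*Then (3) is equivalent to (6), and (7) is sharp.*

Since $\mathrm{ATT}=(\mathbb E[XY]-\mathbb E[XY(0)])/p$, inequality (7) bounds the ATT from below. Replacing $Y$ by $1-Y$ gives the upper bound.

#### Breakdown Analysis

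Consider the hypothesis that treatment affects no one, so that $Y(1)=Y(0)$.

**Corollary 2.** *Let $\bar r^2<1/2$. Under A1 and A2, the hypothesis of no effect is refuted if*
$$\bar r^2<\frac12\Big(1-\frac{R^2_{X\sim W_1}}{R^2_{X\sim W_1,Y}}\Big).$$
*Under (8), it is refuted only in this case.*

The right side depends only on how much the outcome improves the prediction of treatment.

### 3.4 Restricting the Controls' Endogeneity

Suppose $\bar c=\infty$ and $W_1$ has no atoms. Then equal selection restricts nothing. Indeed, with $\bar r=1$ the choice $d=-m$ gives $\mathbb E g_\lambda(e',M)\ge2\lambda_0\operatorname{var}(M)$, so (3) always holds. This parallels the linear case. Two sign restrictions change the conclusion.

**Assumption A4.** There is a scalar index $A=a(W_1)$ such that $t(w_1,w_2)=t_0(a(w_1),w_2)$ and:

1. (Monotone selection) $t_0(u,w_2)$ is nondecreasing in $u$.
2. (Positive endogeneity) $\mu(u,v)=\mathbb E[t_0(u,W_2)\mid A=v]$ is nondecreasing in $v$ for each $u$.

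The index need not be known. In a study of college attendance, part 1 says that a better family background discourages no one from enrolling. Part 2 says that children from better backgrounds have unobserved traits, such as ability, that are at least as favorable to enrolling.

Part 2 holds whenever $W_1$ and $W_2$ are independent. Both parts hold in a logit or probit model with jointly normal covariates if the observed and unobserved indices are nonnegatively correlated.

**Theorem 3.** *Suppose A1, A2, and A4 hold.*

1. *A3 holds with $\bar c=1$.*
2. *If $\bar r\ge1$, then*
$$R^2_{X\sim W_1,W_2}\le R^2_{X\sim W_1}+\bar r^2(2\,\mathrm{AUC}-1) \tag{9}$$
*and*
$$|\mathrm{ATE}-\mathrm{ATE}_{\rm med}|\le\frac{\bar r}{2}\sqrt{\Gamma\ \mathbb E\big[e^{-2}(1-e)^{-2}\big]}. \tag{10}$$
3. *Suppose $\bar r\ge1$ and $\mathbb P(0<Y<1)=1$. The assumptions are informative if*
$$\bar r^2<\frac{1-R^2_{X\sim W_1}}{2\,\mathrm{AUC}-1}, \tag{11}$$
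*and they are vacuous otherwise.*

So, for such outcomes, equal selection is informative exactly when $R^2_{X\sim W_1}+2\,\mathrm{AUC}-1<1$. The gain can be large. If $e$ stays away from 0 and 1, the interval in (10) shrinks to a point as the AUC approaches $1/2$.

By part 1, Theorem 2 with $\bar c=1$ gives valid bounds under A4 for every $\bar r$. Those bounds are sharp under A3. We do not claim that they, or (10), are sharp under the stronger assumption A4.

#### Practical Recommendations for Applied Researchers

We suggest reporting three numbers: $R^2_{X\sim W_1}$, $R^2_{X\sim W_1,Y}$, and the AUC. The first two give the cutoff in Corollary 2. If A4 is credible, the proof of that corollary also applies with (9) in place of (6). Equal selection is then incompatible with the hypothesis of no effect whenever
$$R^2_{X\sim W_1,Y}-R^2_{X\sim W_1}>2\,\mathrm{AUC}-1.$$
For conclusions about the sign or size of an average effect, we suggest plotting the bounds of Theorem 2 against $\bar r$, for both $\bar c=1$ and $\bar c=\infty$.

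## 4 Other Selection Models

### 4.1 Logit and Probit Models

Section 3 allows logit and probit selection, but it measures effects on the probability of treatment. One could instead apply DMP's ratio to the latent index.

Let $F$ be a continuous, strictly increasing distribution function on $\mathbb R$ with finite variance. Let $\mathcal F$ be a linear space of square integrable functions of $W_1$ that contains the constants and a nonconstant function. In this subsection the scalar $W_2$ is the index of the omitted variables.

**Assumption A5.** $t(w_1,w_2)=F(f(w_1)+w_2)$ for some $f\in\mathcal F$, and $\operatorname{var}(W_2)\le\bar r^2\operatorname{var}(f(W_1))$.

Define
$$\delta=\inf\big\{\mathbb E\big[(1-e)f(W_1)_+^2+e\,f(W_1)_-^2\big]:\ f\in\mathcal F,\ \operatorname{var}(f(W_1))=1\big\}.$$
This measures how far the controls are from separating the treated from the untreated. It does not depend on $F$.

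**Theorem 4.** *Suppose $\mathbb E[F^{-1}(e)^2]<\infty$.*

1. *Suppose the support of $Y$ given $(X,W_1)$ almost surely contains 0 and 1. If $\bar r^2>\delta$, then A1 and A5 are vacuous.*
2. *Suppose $\mathbb P(0<Y<1)=1$. If $\bar r^2<\delta$, then A1 and A5 are informative. The identified set may be empty.*
3. *Always $\delta\le1/2$. If $W_1$ has no atoms and $\mathcal F$ contains all square integrable functions, then $\delta=\operatorname{ess\,inf}\min\{e,1-e\}$.*

The reason for part 3 is that the index is unbounded. A small group with an extreme propensity score can be given an enormous value of $f$. This inflates measured selection on observables, and A5 then permits almost deterministic selection on unobservables for everyone else.

### 4.2 Nonbinary Treatments

In this subsection $X$ and $Y$ are any random variables with finite variances. Let $t$ be real valued, with $M=t(W_1,W_2)=\mathbb E[X\mid W_1,W_2]$ and $\mathbb E\,t(W_1',W_2)^2<\infty$. Put $e=\mathbb E[X\mid W_1]$, $\tilde X=X-e$, and $\tilde Y=Y-\mathbb E[Y\mid W_1]$. The partially linear coefficients are
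$$\beta_{\rm med}=\frac{\mathbb E[\tilde X\tilde Y]}{\mathbb E\tilde X^2},\qquad\beta_{\rm long}=\frac{\mathbb E[Y(X-M)]}{\mathbb E(X-M)^2}.$$
Let $\eta=\tilde Y-\beta_{\rm med}\tilde X$.

**Theorem 5.** *Suppose A2 holds. Let $k=2$ and suppose $k\bar r^2<1-R^2_{X\sim W_1}$. Then*
$$(\beta_{\rm long}-\beta_{\rm med})^2\le\frac{\mathbb E\eta^2}{\mathbb E\tilde X^2}\cdot\frac{k\bar r^2R^2_{X\sim W_1}}{1-R^2_{X\sim W_1}-k\bar r^2}. \tag{12}$$
*Both endpoints are attained if $W_1$ has no atoms and $(\tilde X,\tilde Y)$ is nondegenerate normal and independent of $W_1$.*

*If $t$ is additively separable, or if $W_1$ and $W_2$ are independent, then (12) holds with $k=1$ whenever $\bar r^2<1-R^2_{X\sim W_1}$.*

With $k=1$, (12) is the formula in DMP's Theorem 1, with conditional expectations in place of linear projections. Their formula therefore survives either endogenous controls or arbitrary interactions. Allowing both at once costs a factor of exactly $\sqrt2$ in $\bar r$.

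## 5 Numerical Illustration

Let $W_1$ be standard normal and let $e=\Phi(W_1/\sqrt3)$. Let $Y$ be continuously distributed with support $[0,1]$ given $(X,W_1)$. Normal orthant probabilities give
$$R^2_{X\sim W_1}=\tfrac2\pi\arcsin\tfrac14\approx0.161,\qquad 2\,\mathrm{AUC}-1=\tfrac4\pi\arcsin\tfrac1{\sqrt8}\approx0.460 .$$
For affine $f$, the objective that defines $\delta$ is convex and even in the intercept, so the best intercept is zero. Integrating in polar coordinates gives $\delta=\frac13-\frac{\sqrt3}{4\pi}$.

| Scale of the ratio | Selection model | Value of $\bar r$ at which the analysis becomes vacuous |
|---|---|---|
| Probit index | Unrestricted $f$ | 0 |
| Probit index | Affine $f$ | 0.44 |
| Probability | Unrestricted | Between 0.64 and 1 |
| Probability | Assumption A4 | 1.35 |

The lower value in the third row follows from (6) and Lemma 2 below. Only in the last row does equal selection restrict the ATE.

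## 6 Conclusion

Comparing selection on unobservables with selection on observables requires neither exogenous controls nor a functional form. For a binary treatment and a bounded outcome, a ratio of effects on the treatment probability yields sharp bounds from a convex program. Under two sign restrictions, equal selection can be informative. Our results concern identification and leave the outcome equation unrestricted. Sampling theory, restrictions on the outcome equation, and the exact identified set under A4 remain open.

## A Proofs for Section 3

We use the following case of the minimax theorem of Sion (1958). Let $\mathcal K$ and $\mathcal C$ be convex subsets of topological vector spaces, with $\mathcal K$ compact. Let $L:\mathcal K\times\mathcal C\to\mathbb R$ be concave and continuous in its first argument, and convex and continuous in its second. Then $\max_{\mathcal K}\inf_{\mathcal C}L=\inf_{\mathcal C}\max_{\mathcal K}L$. Sets of probability measures carry the weak topology.

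**Proof of Lemma 1.** Let $M'=t(W_1',W_2')$. Exchanging the two units shows that $D_2$ has the same distribution as $t(W_1',W_2)-M'=D_1+M-M'$. Hence
$$\mathbb E D_2^2=\mathbb E D_1^2+2\operatorname{var}(M)+2\,\mathbb E[D_1(M-M')].$$
The variable $D_1$ is a function of $(W_1,W_2,W_1')$, and $\mathbb E[M'\mid W_1,W_2,W_1']=e'$. So $M'$ can be replaced by $e'$ in the last term. Rearranging gives (2). ∎

**Proof of Theorem 1.** Let $J=\mathbf 1\{W_1'\ne W_1\}$. Since $\nu$ fits the data, $\mathbb E M=p$. Therefore
$$\mathbb E_\nu\Psi_\lambda(W_1,M)=\mathbb E[Jg_\lambda(e',M)]-2\lambda_0\operatorname{var}(M)+(\lambda_1+\lambda_2)\bar c\,\Gamma. \tag{13}$$

*Part 1 (Necessity).* We have $-M\le D_1\le1-M$, and $D_1=0$ when $J=0$. Thus
$$Jg_\lambda(e',M)\ge\lambda_0q(e',M,D_1)-\lambda_1(D_1)_+-\lambda_2(D_1)_- .$$
Take expectations and apply Lemma 1, A2, and A3. By (13), this gives (3).

*Part 2 (Choosing the effects of the controls).* Suppose (3) holds. Consider the compact set
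$$\{(j,a,m,d):\ j\in\{0,1\},\ a,m\in[0,1],\ -jm\le d\le j(1-m)\}.$$
Let $\mathcal K$ be the set of probability measures on it whose $(j,a,m)$ marginal is the distribution of $(J,e',M)$. This set is nonempty, convex, and compact. For $\kappa\in\mathcal K$ and $\lambda\in\Lambda$, let
$$L(\kappa,\lambda)=\int\{\lambda_0q(a,m,d)-\lambda_1d_+-\lambda_2d_-\}\,\mathrm d\kappa-2\lambda_0\operatorname{var}(M)+(\lambda_1+\lambda_2)\bar c\,\Gamma .$$
This is affine and continuous in each argument.

The smallest maximizer of the integrand over $d$ is a measurable function of $(j,a,m)$. So $\max_\kappa L(\kappa,\lambda)$ equals (13), which is nonnegative. By the minimax theorem, some $\kappa^*$ satisfies $L(\kappa^*,\lambda)\ge0$ for every $\lambda\in\Lambda$. Taking $\lambda$ to be each unit vector in $\Lambda$ gives
$$\int q\,\mathrm d\kappa^*\ge2\operatorname{var}(M),\qquad\int d_+\,\mathrm d\kappa^*\le\bar c\,\Gamma,\qquad\int d_-\,\mathrm d\kappa^*\le\bar c\,\Gamma. \tag{14}$$
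The last two inequalities are trivial when $\bar c=\infty$.

*Part 3 (Constructing the structure).* Let $Q(\cdot\mid a,m)$ be the conditional quantile function of $d$ under $\kappa^*$, given $j=1$ and $(a,m)$. Choose a jointly measurable version with values in $[-m,1-m]$. Draw $(W_1,M,Y(0),Y(1))$ from $\nu$, and independently draw two independent uniform variables $\xi$ and $V$. Set
$$X=\mathbf 1\{V\le M\},\qquad W_2=(W_1,M,\xi),$$
$$t\big(w,(\tilde w,m,u)\big)=m+\mathbf 1\{w\ne\tilde w\}\,Q(u\mid e(w),m).$$
Then $t$ takes values in $[0,1]$ and $t(W_1,W_2)=M$, so A1 holds. The observed distribution is reproduced because $\nu$ fits the data.

Finally, $D_1=J\,Q(\xi\mid e',M)$, so $(J,e',M,D_1)$ has distribution $\kappa^*$. By (14) and Lemma 1, A2 and A3 hold. ∎

**Proof of Theorem 2.** Let $\mathcal N$ be the set of $\nu$ that fit the data and satisfy (3). Under A1, $\theta=\mathbb E\,\bar\tau(M,Y(0),Y(1))$. By Theorem 1, the identified set is $\{\int\bar\tau\,\mathrm d\nu:\nu\in\mathcal N\}$.

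The set $\mathcal N$ is convex. It is nonempty because the structure with $t(w_1,w_2)=e(w_1)$ has $D_2=0$ and $D_1=e'-e$, and so satisfies A2 and A3. The identified set is therefore a nonempty interval. Integrating (5) against any $\nu\in\mathcal N$ shows that (4) is an upper bound. It remains to show that this bound is attained.

Let $\alpha(w)=\mathbb P(W_1=w)$. Identify $w$ with the point $(\arctan w,e(w),\alpha(w))$ of a compact cube $\mathcal W$, where the arctangent acts coordinatewise. We have
$$\mathbb E[g_\lambda(e,m)\mathbf 1\{W_1\ne w\}]=\mathbb E\,g_\lambda(e,m)-\alpha(w)g_\lambda(e(w),m),$$
and $g_\lambda$ is continuous. Hence $\Psi_\lambda$ extends continuously to $\mathcal W\times[0,1]$. As a function of $\lambda$, it is convex, positively homogeneous, and uniformly Lipschitz.

For a probability measure $\nu$ on $\mathcal W\times[0,1]\times\mathcal Y^2$, continuous $\phi_0,\phi_1$, and $\lambda\in\Lambda$, define
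$$L(\nu;\phi,\lambda)=\mathbb E\,\phi_X(Y,W_1)+\int\big\{\bar\tau+\Psi_\lambda-m\phi_1(y_1,w)-(1-m)\phi_0(y_0,w)\big\}\,\mathrm d\nu .$$
The terms in $\phi$ cancel for every $\phi$ exactly when $\nu$ fits the data. By homogeneity, $\inf_{\phi,\lambda}L$ equals $\int\bar\tau\,\mathrm d\nu$ for $\nu\in\mathcal N$ and equals $-\infty$ otherwise. The minimax theorem gives
$$\max_{\nu\in\mathcal N}\int\bar\tau\,\mathrm d\nu=\inf_{\phi,\lambda}\big\{\mathbb E\,\phi_X(Y,W_1)+S(\phi,\lambda)\big\},$$
where $S(\phi,\lambda)$ is the maximum of the integrand in $L$.

Adding the constant $S(\phi,\lambda)$ to both $\phi_0$ and $\phi_1$ produces a pair that satisfies (5). Its objective value is the expression in braces. So the maximum over $\mathcal N$ is at least (4), and the two are equal. The same argument applied to $-\theta$ gives the lower endpoint. ∎

**Proof of Proposition 1.** *Part 1 (Strict inequalities).* Two structures can be mixed by tossing a coin for each unit and recording the result in $W_2$. The parameter $\theta$, the quantities $\mathbb E(D_1)_\pm$, and the right side of (2) are all linear in the mixing weight.

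Consider the structure with $W_2=W_1$ and $t(w_1,w_2)=s\,e(w_1)+(1-s)e(w_2)$, where $1/(1+\bar r)<s<1$. In it, draw each $Y(x)$ from the distribution of $Y$ given $X=x$ and $W_1$. This structure has $D_1=s(e'-e)$ and $D_2=(1-s)(e'-e)$, so A2 and A3 hold strictly. Mixing with it shows that every point of the identified set is a limit of values from structures in which A2 and A3 hold strictly.

*Part 2 (Common support).* Fix such a structure and let $b(w)=\mathbb E\,t(w,W_2)$. Add two new possible values of $W_2$, at which $t\equiv1$ and $t\equiv0$. With probability $\varepsilon$, redraw the latent variables of a unit with $W_1=w$ as follows, where $e$ and $b$ are evaluated at $w$:

- With probability $e(1-e)$, draw $W_2$ from its original marginal distribution.
- With probability $e-e(1-e)b$, assign the value with $t\equiv1$.
- With probability $1-e-e(1-e)(1-b)$, assign the value with $t\equiv0$.

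Independently of this, draw each $Y(x)$ from the distribution of $Y$ given $X=x$ and $W_1=w$.

The three probabilities are positive, sum to one, and give a mean treatment probability of $e(w)$. So the observed distribution is unchanged. Each conditional distribution of $W_2$ given $W_1$ now dominates the new marginal distribution of $W_2$, which gives common support. All integrands are bounded, so $\theta$ and the moments in A2 and A3 change by $O(\varepsilon)$. Let $\varepsilon\to0$. ∎

**Proof of Corollary 1.** Over all real $d$, the maximum of $q(a,m,d)$ is $(a-m)^2/(1-\bar r^2)$. Lemma 1 and A2 then give
$$2\operatorname{var}(M)\le\frac{\mathbb E(e'-M)^2}{1-\bar r^2}=\frac{\operatorname{var}(e)+\operatorname{var}(M)}{1-\bar r^2}. \tag{15}$$
This is equivalent to (6), and also to $\mathbb E[M(1-M)]\ge\omega$.

The maximizer satisfies $m+d=(a-\bar r^2m)/(1-\bar r^2)$. This lies in $[0,1]$ whenever $\bar r^2\le a\le1-\bar r^2$. Under (8) we also have $J=1$ almost surely. So (13) shows that (3) is equivalent to (15).

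For $h\ge y$ and $\ell\ge0$, differentiation gives
$$\sup_{0\le m<1}\Big\{\ell m-\frac{m(h-y)}{1-m}\Big\}=\big(\sqrt\ell-\sqrt{h-y}\big)_+^2. \tag{16}$$
Hence $my+\ell m(1-m)\le mh+(1-m)(\sqrt\ell-\sqrt{h-y})_+^2$ for all $m\in[0,1]$. Evaluate this at $(M,Y(0),h(W_1))$ and take expectations to obtain (7).

Under (8), the only constraint on $\nu$ besides fitting the data is $\mathbb E[M(1-M)]\ge\omega$. So the proof of Theorem 2 applies with $\bar\tau=my_0$, with $\ell\{m(1-m)-\omega\}$ in place of $\Psi_\lambda$, and with $\phi$ continuous in $y$. Given a feasible $(\phi,\ell)$, put $h(w)=\min_y\phi_1(y,w)+\ell\omega$. Constraint (5) at $m=y_0=1$ gives $h\ge1$. At $m<1$, together with (16), it gives
$$\phi_0(y,w)+\ell\omega\ge\big(\sqrt\ell-\sqrt{h(w)-y}\big)_+^2.$$
Thus $\mathbb E\,\phi_X(Y,W_1)$ is at least the expression in braces in (7). This proves sharpness. ∎

**Proof of Corollary 2.** If $Y(1)=Y(0)=Y$, then A1 gives $\mathbb E[X\mid W_1,Y]=\mathbb E[M\mid W_1,Y]$. Hence $R^2_{X\sim W_1,Y}\le R^2_{X\sim W_1,W_2}$. Under the stated inequality, this contradicts (6).

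Conversely, set $Y(0)=Y(1)=Y$ and $M=\mathbb E[X\mid W_1,Y]$. This distribution fits the data. If the stated inequality fails, it satisfies (6). Under (8), Corollary 1 and Theorem 1 then provide a structure. ∎

The next lemma is used for both Theorem 3 and Theorem 4.

**Lemma 2.** *Suppose $\mathbb P(0<Y<1)=1$. If a set of assumptions implies $\mathbb E[M(1-M)]\ge\omega_0$ for a constant $\omega_0>0$, then it is informative.*

**Proof.** By A1,
$$\overline\Delta-\mathrm{ATE}=\mathbb E\big[(1-M)(1-Y(1))+MY(0)\big]. \tag{17}$$
This is at least $\mathbb E[M(1-M)(1-Y(1))]=\mathbb E[X(1-M)(1-Y)]$. Since $\mathbb E[X(1-M)]=\mathbb E[M(1-M)]\ge\omega_0$, we get
$$\overline\Delta-\mathrm{ATE}\ge\varepsilon\{\omega_0-\mathbb P(Y>1-\varepsilon)\}$$
for every $\varepsilon>0$. In the same way, $\mathrm{ATE}-\underline\Delta\ge\varepsilon\{\omega_0-\mathbb P(Y<\varepsilon)\}$. Both bounds are positive for small $\varepsilon$, and neither depends on the structure. ∎

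**Proof of Theorem 3.** *Part 1.* Let $A'=a(W_1')$, $B=\mu(A,A)=\mathbb E[e\mid A]$, and $B'=\mu(A',A')$. If $A'\ge A$, then $D_1\ge0$ and
$$\mathbb E[D_1\mid A,A']=\mu(A',A)-\mu(A,A)\le B'-B.$$
If $A'\le A$, both inequalities are reversed. Therefore
$$\mathbb E[(D_1)_+\mid A,A']\le(B'-B)_+,\qquad\mathbb E[(D_1)_-\mid A,A']\le(B-B')_+ . \tag{18}$$
Since $B'-B=\mathbb E[e'-e\mid A,A']$, Jensen's inequality shows that each right side has expectation at most $\Gamma$.

*Part 2.* The variable $D_1$ depends on $W_1'$ only through $A'$, so $\mathbb E[D_1e']=\mathbb E[D_1B']$. Because $0\le M\le1$,
$$D_1(B'-M)\le(D_1)_+B'+(D_1)_-(1-B').$$
Taking expectations and using (18),
$$\begin{aligned}\mathbb E[D_1(e'-M)]&\le\mathbb E\big[(B'-B)_+B'+(B-B')_+(1-B')\big]\\&=\mathbb E(B-B')_++\mathbb E[B'(B'-B)]\\&\le\Gamma+\operatorname{var}(e).\end{aligned}$$
The last line uses $\mathbb E[B'(B'-B)]=\operatorname{var}(B)\le\operatorname{var}(e)$. Also $\mathbb E D_1^2\le\mathbb E|D_1|\le2\Gamma$. For $\bar r\ge1$, Lemma 1 and A2 now give
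$$2\operatorname{var}(M)\le2\Gamma+2\operatorname{var}(e)+2(\bar r^2-1)\Gamma .$$
That is, $\mathbb E(M-e)^2\le\bar r^2\Gamma$. By (1), this is (9).

Next, A1 and $\mathbb E[M\mid W_1]=e$ imply that, conditional on $W_1$, the bias of the treated-untreated contrast equals
$$\mathbb E\Big[(M-e)\Big\{\frac{Y(1)-1/2}{e}+\frac{Y(0)-1/2}{1-e}\Big\}\ \Big|\ W_1\Big].$$
The term in braces is at most $1/\{2e(1-e)\}$ in absolute value. Averaging over $W_1$ and applying the Cauchy–Schwarz inequality gives (10).

*Part 3.* We have $\mathbb E[M(1-M)]=p(1-p)(1-R^2_{X\sim W_1,W_2})$. If (11) holds, then (9) bounds this away from zero, and Lemma 2 applies.

Suppose (11) fails. Let $W_2$ be uniform and independent of $W_1$. Take $A=e$ and $t_0(u,w_2)=\mathbf 1\{w_2\le u\}$. Then A4 holds, and
$$\mathbb E D_1^2=2\Gamma,\qquad\mathbb E D_2^2=2\,\mathbb E[e(1-e)]=2p(1-p)(1-R^2_{X\sim W_1}).$$
By (1), A2 holds. Treatment is a function of $(W_1,W_2)$, so A1 holds for any potential outcomes. Draw the realized outcome from its observed distribution given $(X,W_1)$, and choose the counterfactual outcome freely. This attains both $\underline\Delta$ and $\overline\Delta$. ∎

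## B Proofs for Section 4

**Proof of Theorem 4.** Write $f$ for $f(W_1)$, and let $H(f)=\mathbb E[(1-e)f_+^2+ef_-^2]$.

*Part 1.* Choose $f\in\mathcal F$ with $\operatorname{var}(f)=1$ and $H(f)<\bar r^2$. We construct a sequence of structures with latent index $Z_n$ and $M=F(Z_n)$.

Let $E_n=\{F(-\sqrt n)\le e\le F(\sqrt n)\}$. These events increase to an event of probability one. Outside $E_n$, set $Z_n=F^{-1}(e)$. On $E_n$, let
$$z^{\rm hi}=\max\{nf,\sqrt n\},\qquad z^{\rm lo}=\min\{nf,-\sqrt n\},\qquad\rho_n=\frac{e-F(z^{\rm lo})}{F(z^{\rm hi})-F(z^{\rm lo})}\in[0,1].$$
Given $W_1$, a unit is a high type with probability $\rho_n$, and then $Z_n=z^{\rm hi}$. Otherwise it is a low type, and $Z_n=z^{\rm lo}$. Then $\mathbb E[M\mid W_1]=e$, and $\rho_n\to e$ almost surely.

Take $nf$ as the index of the controls, and let $W_2=Z_n-nf$. We have
$$|z^{\rm hi}/n-f|\le f_-+n^{-1/2},\qquad|z^{\rm lo}/n-f|\le f_++n^{-1/2}.$$
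Outside $E_n$, $|W_2/n|\le|F^{-1}(e)|+|f|$, which is square integrable. Dominated convergence gives $\limsup_n\mathbb E W_2^2/n^2\le H(f)<\bar r^2$. So A5 holds for large $n$.

On $E_n$, the share of low types among the treated, and the share of high types among the untreated, are
$$u_n=\frac{(1-\rho_n)F(z^{\rm lo})}{e},\qquad v_n=\frac{\rho_n(1-F(z^{\rm hi}))}{1-e}.$$
Both tend to zero almost surely. Let $Q_x$ be the quantile function of $Y$ given $X=x$ and $W_1$, and let $\xi$ be an independent uniform variable. Assign potential outcomes as follows:

- Low types get $Y(1)=Q_1(1-u_n\xi)$ and $Y(0)=Q_0(v_n+(1-v_n)\xi)$.
- High types get $Y(1)=Q_1((1-u_n)\xi)$ and $Y(0)=Q_0(v_n\xi)$.
- Units outside $E_n$ get $Y(x)=Q_x(\xi)$.

Treat each unit with probability $M$. Given $X=x$ and $W_1$, the argument of $Q_x$ is uniform. So the observed distribution is reproduced.

By the support condition, low types have $M\to0$ and $Y(1)\to1$, while high types have $M\to1$ and $Y(0)\to0$. By (17) and dominated convergence, $\mathrm{ATE}\to\overline\Delta$. The same construction applied to $1-Y$ gives $\underline\Delta$.

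*Part 2.* Take any structure satisfying A5. Moving a constant into $f$, we may assume $\mathbb E W_2=0$. Let $Z=f+W_2$ and $S=2X-1$. Since $F$ has finite variance,
$$C^2=\sup_z\{z_+^2(1-F(z))+z_-^2F(z)\}<\infty .$$
Then $\mathbb E(SZ)_-^2\le C^2$, while $\mathbb E(Sf)_-^2=H(f)\ge\delta\operatorname{var}(f)$. Because $(Sf)_-\le(SZ)_-+|W_2|$, the triangle inequality gives
$$\sqrt\delta\,\operatorname{sd}(f)\le C+\bar r\operatorname{sd}(f).$$
Hence $\operatorname{sd}(Z)\le(1+\bar r)C/(\sqrt\delta-\bar r)$ in every structure.

The mean of $Z$ is also bounded across structures. Otherwise $Z$ would diverge in probability along some sequence, contradicting $\mathbb E F(Z)=p\in(0,1)$. So there is a constant $K$ with $\mathbb P(|Z|\le K)\ge1/2$ in every structure. It follows that
$$\mathbb E[M(1-M)]\ge\tfrac12F(-K)(1-F(K))>0,$$
and Lemma 2 applies.

*Part 3.* If $f$ has mean zero and variance one, then $H(f)+H(-f)=1$. So $\delta\le1/2$.

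Let $\delta_0=\operatorname{ess\,inf}\min\{e,1-e\}$. Then $H(f)\ge\delta_0\,\mathbb E f^2\ge\delta_0\operatorname{var}(f)$, so $\delta\ge\delta_0$. For $\varepsilon>0$, at least one of the events $\{1-e\le\delta_0+\varepsilon\}$ and $\{e\le\delta_0+\varepsilon\}$ has positive probability. If $W_1$ has no atoms, that event contains $W_1$-measurable events $G$ of arbitrarily small positive probability. Take $f=\mathbf 1_G$ in the first case and $f=-\mathbf 1_G$ in the second. Then
$$\frac{H(f)}{\operatorname{var}(f)}\le\frac{\delta_0+\varepsilon}{1-\mathbb P(G)}.$$
So $\delta\le\delta_0$. ∎

**Proof of Theorem 5.** Let $N=M-e$, $v=\mathbb E N^2=\operatorname{var}(M)-\operatorname{var}(e)$, and $\sigma^2=\mathbb E\tilde X^2$.

*Part 1 (First stage).* We show that $v\le k\bar r^2\operatorname{var}(M)$. Lemma 1, with $p=\mathbb E X$, and inequality (15) use only square integrability. Inequality (15) is the claim for $k=2$.

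If $W_1$ and $W_2$ are independent, then $\mathbb E D_2^2=2v$ and $\mathbb E D_1^2=2\,\mathbb E\operatorname{var}(M\mid W_2)\le2\operatorname{var}(M)$. This gives the claim for $k=1$.

If $t=f_1(w_1)+f_2(w_2)$, then A2 reads $\operatorname{var}(f_2)\le\bar r^2\operatorname{var}(f_1)$. Since $e$ is the best predictor of $M$ given $W_1$,
$$\begin{aligned}v&\le\operatorname{var}\big(M-(1-\bar r^2)f_1\big)\\&=\bar r^2\operatorname{var}(M)+(1-\bar r^2)\{\operatorname{var}(f_2)-\bar r^2\operatorname{var}(f_1)\}\le\bar r^2\operatorname{var}(M).\end{aligned}$$

In each case $v\le\bar v$, where $\bar v=k\bar r^2\operatorname{var}(e)/(1-k\bar r^2)$. The condition $k\bar r^2<1-R^2_{X\sim W_1}$ gives $\bar v<\sigma^2$.

*Part 2 (Bias).* This step is the bias bound of Cinelli and Hazlett (2020) and Chernozhukov et al. (2022). We have $\mathbb E[\tilde XN]=v$, $\mathbb E(X-M)^2=\sigma^2-v$, and $\mathbb E[\eta\tilde X]=0$. Therefore
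$$\beta_{\rm long}-\beta_{\rm med}=-\frac{\mathbb E[\eta(N-v\tilde X/\sigma^2)]}{\sigma^2-v}.$$
Since $\mathbb E(N-v\tilde X/\sigma^2)^2=v(\sigma^2-v)/\sigma^2$, the Cauchy–Schwarz inequality gives
$$(\beta_{\rm long}-\beta_{\rm med})^2\le\frac{\mathbb E\eta^2}{\sigma^2}\cdot\frac{v}{\sigma^2-v}.$$
The right side increases in $v$. At $v=\bar v$ it equals the right side of (12).

*Part 3 (Attainment).* Let $k=2$ and assume the normality condition. Define
$$N=\frac{\bar v}{\sigma^2}\tilde X\pm\sqrt{\frac{\bar v(\sigma^2-\bar v)}{\sigma^2\,\mathbb E\eta^2}}\ \eta,\qquad M=e+N,\qquad W_2=(W_1,M).$$
Then $\mathbb E N^2=\mathbb E[\tilde XN]=\bar v$. By normality and independence from $W_1$, $\mathbb E[X\mid W_1,W_2]=M$. Set
$$t\big(w,(\tilde w,m)\big)=m+\mathbf 1\{w\ne\tilde w\}\,\frac{e(w)-m}{1-\bar r^2}.$$
Because $W_1$ has no atoms, $D_1=(e'-M)/(1-\bar r^2)$ almost surely. This is the maximizer of $q(e',M,\cdot)$. Since $v=\bar v$, (15) holds with equality, and Lemma 1 shows that A2 holds. The Cauchy–Schwarz step in Part 2 is also an equality. The two signs give the two endpoints. ∎
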